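# Deterministic Adaptive Control of Uniformly Stabilizable Polytopic Systems: the Worst-case Gain Is Polynomial in the Number of Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transient that is unavoidable in deterministic state-feedback control of a linear system known only to be a convex combination of $\ell$ given vertex systems. The vertices are uniformly bounded and their combinations are uniformly stabilizable, in a norm that may be arbitrary. A certainty-equivalent controller achieves gain $\ell^{C}$ and tolerates parameter drift $c/\log\ell$, where $C$ and $c$ depend only on the uniformity constants. Our main result is that, in the worst case, no deterministic controller improves on these orders, however it excites the plant. For every large $\ell$ we construct a fully actuated, disturbance-free example in the maximum norm that forces overshoot $\ell^{1/6}$ for constant parameters, and divergence for drift $6/\log_2\ell$. In the Euclidean norm, with bounded disturbances, we prove the slightly weaker lower bound $\ell^{c/\log\log\ell}$.

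## I. Introduction

Polytopic models are a standard description of uncertainty in model predictive control (MPC). When the convex combination that defines the plant is constant or slowly varying, it can be learned during operation. Under constraints, the transient during learning decides which initial states and disturbances can be handled.

Di Cairano [1] proposed an indirect-adaptive MPC in which the current estimate is used as a prediction model and no excitation is added. The closed loop is input-to-state stable (ISS) with respect to the estimation error. Constraints are enforced through a robust control invariant set, which must exist for arbitrarily fast parameter changes. Later designs use recursive model updates [2], adaptive tubes [3], or soft constraints [4]. Dual controllers instead excite the plant in order to learn faster [5]. These works give sufficient conditions. They leave open how much is lost by not exciting the plant, and how slow the parameter changes must be.

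Limits valid for all controllers have been studied for scalar systems [6], [7], and minimax designs are available for finite model sets and certain fully actuated systems [8], [9]. The closest lower bound is that of Chen and Hazan [10], who show that a completely unknown $n\times n$ state matrix forces a transient exponential in $n$. Describing that uncertainty takes $\exp(\Theta(n^2))$ vertices, so for $\ell$ vertices their bound has order $\exp(c\sqrt{\log\ell})$. As for upper bounds, [11] obtains finite mistake guarantees by tracking consistent models, and [12] obtains regret bounds logarithmic in the number of parameters for matched uncertainty. To our knowledge, the dependence of the best achievable gain on $\ell$ has not been determined.

In this paper we determine it, up to the constant in the exponent, for deterministic state feedback and uniformly bounded and stabilizable polytopes. The worst-case gain over all norms is $\ell^{\Theta(1)}$, and the critical drift of the convex combination vector, in the 1-norm, is $\Theta(1/\log\ell)$. Both orders are attained by certainty equivalence, that is, by the architecture of [1] with a suitable estimator. The matching lower bounds hold for box constraints, with known input matrix, no disturbance, and dimension polylogarithmic in $\ell$. If only Euclidean norms are allowed, our lower bound on the gain uses disturbances and loses a factor $\log\log\ell$ in the exponent.

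The upper bound combines known tools: exponentiated gradient [13], fixed share [14], and a dead zone. The main contribution is in the lower bounds. As in [10], the plant is chosen step by step, consistently with past data. The difficulty is that only a bounded number of bits of the vertex index can be spent per step, although each choice must agree with all previous experiments. We obtain this economy from convex combinations.

Section II formulates the problem and Section III proves the upper bound. Sections IV and V prove the lower bounds for the maximum norm and the Euclidean norm. Section VI combines the results, and Section VII lists what remains open.

*Notation:* $\mathbb Z_{[a,b]}$ is the set of integers from $a$ to $b$, $[x]_i$ is the $i$-th component of $x$, and $\mathrm{co}$ denotes the convex hull. The unit simplex of $\mathbb R^\ell$ is $\Xi$. Matrix norms are induced norms. We write $\log$ for the base-2 logarithm and $\ln$ for the natural one.

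## II. Preliminaries and Problem Definition

We use two standard facts.

**Result 1** (Hoeffding [15]). If $\xi\in\Xi$, $s\in[-1,1]^\ell$ and $\eta>0$, then $\ln\sum_i[\xi]_ie^{\eta[s]_i}\le\eta\,\xi's+\eta^2/2$.

**Result 2.** The unit ball of a $d$-dimensional normed space has a $1/2$-net of at most $5^d$ points. The convex hull of the net contains the ball of radius $1/2$.

The first claim of Result 2 is the usual volume estimate. The second follows by comparing support functions.

Consider the system

$$x(t+1)=A(\bar\xi(t))x(t)+B(\bar\xi(t))u(t)+w(t),\tag{1}$$

where $A(\xi)=\sum_{i=1}^\ell[\xi]_iA_i$, $B(\xi)=\sum_{i=1}^\ell[\xi]_iB_i$, and $\ell\ge2$. The vertices $(A_i,B_i)$ are known and the state is measured. The vector $\bar\xi(t)\in\Xi$ and the disturbance $w(t)$ are unknown. The parameter has *drift* $\delta$ if $\|\bar\xi(t+1)-\bar\xi(t)\|_1\le\delta$ for all $t$.

An *instance* consists of the vertices and of norms on the state and input spaces, both denoted $\|\cdot\|$. For symmetric constraints, the natural norms are those whose unit balls are the constraint sets.

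**Assumption 1.** For given $L\ge1$ and $\lambda\in(0,1)$, we have $\|A_i\|,\|B_i\|\le L$ for all $i$. For every $\xi\in\Xi$ there are a control law $\kappa_\xi$ and an $L$-Lipschitz function $V_\xi$ such that, for all $x$,

$$\|x\|\le V_\xi(x)\le L\|x\|,\qquad\|\kappa_\xi(x)\|\le L\|x\|,$$

$$V_\xi\big(A(\xi)x+B(\xi)\kappa_\xi(x)\big)\le\lambda V_\xi(x).$$

Assumption 1 concerns each frozen system separately. It does not require a common stabilizing gain or a robust control invariant set.

**Remark 1.** The design inequality of [1] implies Assumption 1 in the Euclidean norm. Let the stage weights satisfy $Q,R\succeq qI$ and the terminal weights satisfy $P_i\preceq pI$, with $p>q>0$. Let $\kappa_\xi$ be the unconstrained MPC law with constant predicted parameter $\xi$. Its quadratic value function $\mathcal V_\xi$ lies between $q\|x\|^2$ and $p\|x\|^2$, and decreases by at least the stage cost [16]. Hence we may take $V_\xi=(\mathcal V_\xi/q)^{1/2}$, $\lambda=(1-q/p)^{1/2}$, and any $L\ge(p/q)^{1/2}$ that bounds the vertices.

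**Remark 2.** If $B_i=I$, $\|A_i\|\le L$, and the two norms coincide, Assumption 1 holds for every $\lambda$, with $\kappa_\xi(x)=-A(\xi)x$ and $V_\xi(x)=\|x\|$. Our lower bounds use only such instances.

**Definition 1.** A *controller* is any sequence of maps $(x(0),\dots,x(t))\mapsto u(t)$. Its *gain at drift* $\delta$ is the least $G\in[1,\infty]$ such that

$$\|x(t)\|\le G\max\Big\{\|x(0)\|,\ \max_{s<t}\|w(s)\|\Big\}$$

for all $t$, all $x(0)$, all $w$, and all parameters with drift $\delta$.

Controllers are thus deterministic, but they may use unlimited memory, computation and excitation.

**Problem 1.** For fixed $L$ and $\lambda$, and in the worst case over instances satisfying Assumption 1, determine as functions of $\ell$: (i) the order of the logarithm of the best gain, and (ii) the order of the largest drift that allows a finite gain. Also, (iii) decide whether certainty equivalence attains these orders.

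## III. Certainty-equivalent Control: ISS Property

Define the constants

$$M=2L^2,\quad\epsilon=\frac{1-\lambda}{2L},\quad\mu=\frac{1+\lambda}2,\quad\eta=\frac{\epsilon}{2M},\quad\alpha=\frac{\eta^2}8.$$

### A. Parameter estimator design

Start from $[\xi(0)]_i=1/\ell$ and apply

$$u(t)=\kappa_{\xi(t)}(x(t)).\tag{2}$$

Let $f_i=A_ix(t)+B_iu(t)$, so that $\|f_i\|\le M\|x(t)\|$. The prediction error is $e=x(t+1)-\sum_i[\xi(t)]_if_i$.

If $x(t)=0$ or $\|e\|\le\epsilon\|x(t)\|$, set $\xi(t+1)=\xi(t)$. Otherwise choose a linear functional $\varphi$ of norm one with $\varphi(e)=\|e\|$, and set

$$[s]_i=\frac{\varphi(f_i)}{M\|x(t)\|},\qquad[\xi(t+1)]_i=(1-\alpha)\frac{[\xi(t)]_ie^{\eta[s]_i}}{\sum_j[\xi(t)]_je^{\eta[s]_j}}+\frac\alpha\ell.\tag{3}$$

Every component of the estimate is at least $\alpha/\ell$. Therefore

$$H(\bar\xi,\xi(t))=-\sum_i[\bar\xi]_i\ln[\xi(t)]_i$$

lies in $[0,\Lambda]$, where $\Lambda=\ln(\ell/\alpha)$. It is also $\Lambda$-Lipschitz in $\bar\xi$ for the 1-norm.

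**Lemma 1.** If update (3) occurs at time $t$ and $\|w(t)\|\le\epsilon\|x(t)\|/2$, then

$$H(\bar\xi(t),\xi(t+1))\le H(\bar\xi(t),\xi(t))-\eta^2/4.$$

*Proof.* We have $s\in[-1,1]^\ell$ and

$$(\bar\xi(t)-\xi(t))'s=\frac{\varphi(e-w(t))}{M\|x(t)\|}\ge\frac{\epsilon}{2M}=\eta.$$

Drop the term $\alpha/\ell$ in (3) and apply Result 1. The change in $H$ is at most

$$-\eta(\bar\xi(t)-\xi(t))'s+\eta^2/2-\ln(1-\alpha)\le-\eta^2/2+2\alpha=-\eta^2/4.\qquad\blacksquare$$

### B. ISS with respect to the disturbance

**Theorem 1.** Let Assumption 1 hold. There are $C,c>0$, depending only on $L$ and $\lambda$, such that for drift $\delta\le c/\log\ell$ the closed loop (1)–(3) satisfies

$$\max\{\|x(t)\|,\|u(t)\|\}\le\ell^{C}\max\Big\{\mu^{t/2}\|x(0)\|,\ \max_{s<t}\mu^{(t-1-s)/2}\|w(s)\|\Big\}.\tag{4}$$

*Proof.* Let $\beta=4\eta^{-2}\ln(2LM/\lambda)$ and

$$W(t)=V_{\xi(t)}(x(t))\exp\big(\beta H(\bar\xi(t),\xi(t))\big).$$

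Then $\|x(t)\|\le W(t)\le Le^{\beta\Lambda}\|x(t)\|$.

Suppose first that $\|w(t)\|\le\epsilon\|x(t)\|/2$. If $x(t)=0$, then $W(t+1)=0$. If $x(t)\ne0$ and there is no update, Assumption 1 gives

$$V_{\xi(t+1)}(x(t+1))\le\lambda V_{\xi(t)}(x(t))+L\epsilon\|x(t)\|\le\mu V_{\xi(t)}(x(t)).$$

If there is an update, then $V_{\xi(t+1)}(x(t+1))\le2LM\,V_{\xi(t)}(x(t))$. By Lemma 1, the update multiplies the exponential factor by at most $\lambda/(2LM)$. In both cases, replacing $\bar\xi(t)$ by $\bar\xi(t+1)$ costs at most a factor $e^{\beta\Lambda\delta}$.

Suppose next that $\|w(t)\|>\epsilon\|x(t)\|/2$. Then $\|x(t+1)\|\le(1+2M/\epsilon)\|w(t)\|$.

Combining the cases,

$$W(t+1)\le\max\Big\{\mu e^{\beta\Lambda\delta}W(t),\ L(1+2M/\epsilon)e^{\beta\Lambda}\|w(t)\|\Big\}.$$

Choose $c$ so that $e^{\beta\Lambda\delta}\le\mu^{-1/2}$ for all $\ell\ge2$ and $\delta\le c/\log\ell$. Iterating the inequality proves (4), since $e^{\beta\Lambda}=(\ell/\alpha)^\beta$, $\|u(t)\|\le L\|x(t)\|$, and constant factors can be absorbed in $\ell^C$. $\blacksquare$

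At each step the controller evaluates one nominal control law and $\ell$ vertex predictions. Next, we show that more elaborate controllers cannot improve the orders in Theorem 1.

## IV. Box Constraints: Limits for Every Controller

Fix an integer $S\ge2$, and let $h=\lceil\log(2S)\rceil$ and $N=16^h<(4S)^4$. The state consists of $S$ *layers* $x^{[t]}\in\mathbb R^N$, with layer indices taken modulo $S$. States and inputs are measured in the maximum norm, and $B_i=I$.

In the proofs we also use, on $\mathbb R^N$, the inner product $\langle a,y\rangle=a'y/N$ and its norm $|y|\le\|y\|_\infty$. Distances and projections in this section refer to this inner product.

### A. Polytope design

The first lemma shows that $S$ independent Euclidean balls of functionals can be generated with $2^{O(S)}$ vertices. It uses pairwise independent sampling [17].

**Lemma 2.** There is a set $\mathcal F$ of at most $N^52^S$ tuples $(\phi_0,\dots,\phi_{S-1})$ with the following properties. Each $\phi_t$ is zero or has the form $y\mapsto\pm[y]_i$. Moreover, whenever $|a_t|\le1$ for all $t$,

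$$(\langle a_0,\cdot\rangle,\dots,\langle a_{S-1},\cdot\rangle)\in24\,\mathrm{co}\,\mathcal F.$$

*Proof.* Identify the coordinates of $\mathbb R^N$ with the field $\mathbb F$ of $N$ elements. For $j\in\mathbb Z_{[0,4h]}$, fix $I_j\subseteq\mathbb F$ with $2^j$ elements.

For each $j$, each residue class modulo $j+1$, and each $\zeta,\zeta'\in\mathbb F$, put in $\mathcal F$ all tuples of the following form. For $t$ in the class, $\phi_t$ is a signed evaluation at a point of $\zeta+\zeta'I_j$. For the other $t$, $\phi_t=0$.

A class contains at most $(S+j)/(j+1)$ layers, each with at most $2^{j+1}$ choices. Hence $\mathcal F$ has at most $(4h+1)^2N^2\cdot N2^S\le N^52^S$ elements.

By separation, it suffices to prove that, for all $y_0,\dots,y_{S-1}\in\mathbb R^N$,

$$\sum_t|y_t|\le24\,\sigma,\qquad\text{where }\sigma=\max_{\phi\in\mathcal F}\sum_t\phi_t(y_t).\tag{5}$$

Let $y_{t,j}^*$ be the $N2^{-j}$-th largest absolute value of an entry of $y_t$. Grouping the ranks in dyadic intervals gives $|y_t|^2\le\sum_j2^{-j}(y_{t,j}^*)^2$, and so

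$$|y_t|\le\sum_{j=0}^{4h}2^{-j/2}y_{t,j}^*.\tag{6}$$

Draw $\zeta,\zeta'$ independently and uniformly. The points $\zeta+\zeta'i$, $i\in I_j$, are uniform and pairwise independent. The number of them that fall among the $N2^{-j}$ largest entries of $y_t$ has mean $1$ and second moment at most $2$. By Cauchy–Schwarz, it is positive with probability at least $1/2$.

Now draw the residue class uniformly as well, and choose the best signed evaluation in each of its layers. Taking expectations gives

$$\sigma\ge\frac1{2(j+1)}\sum_ty_{t,j}^*.$$

Together with (6), this proves (5), because $2\sum_{j\ge0}(j+1)2^{-j/2}<24$. $\blacksquare$

A *word* is an element of $\mathbb Z_{[0,15]}^h$. Its 16 *successors* are obtained by deleting the first symbol and appending a symbol. A *walk* is a sequence of words, each a successor of the previous one. Index by words the columns $\chi_v$ of an $N\times N$ Hadamard matrix. They have entries $\pm1$ and form an orthonormal basis.

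For each walk $v_1,\dots,v_S$ and each $\phi\in\mathcal F$, define a vertex $A$ by

$$(Ax)^{[t+1]}=144\,\phi_t(x^{[t]})\,\chi_{v_{t+1}},\qquad t\in\mathbb Z_{[0,S-1]}.\tag{7}$$

There are at most $N^632^S$ vertices, and each has $\|A\|_\infty\le144$. By Lemma 2, for every walk and all $|a_t|\le1$, their convex hull contains the matrix given by

$$(Ax)^{[t+1]}=6\langle a_t,x^{[t]}\rangle\chi_{v_{t+1}},\qquad t\in\mathbb Z_{[0,S-1]}.\tag{8}$$

In particular, it contains zero.

### B. Directions that have not been excited

Given a state sequence, define for $t\le\tau$

$$\mathcal Z_{\tau,t}=\mathrm{span}\{x^{[\tau]}(s):\ \max(0,\tau-2S)\le s<t\}.$$

This space records the recent experiments on the layer that will be used at time $\tau$. Its dimension is at most $2S$.

**Lemma 3.** For any initial word $v_0$ and any state sequence, a walk can be chosen, with $v_{t+1}$ depending only on $x(0),\dots,x(t)$, such that

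$$\mathrm{dist}(\chi_{v_t},\mathcal Z_{t,t})\ge1/\sqrt2\qquad\text{for all }t.$$

*Proof.* Let $\theta_{\tau,t}(v)$ be the squared norm of the projection of $\chi_v$ on $\mathcal Z_{\tau,t}$. Then $\sum_v\theta_{\tau,t}(v)=\dim\mathcal Z_{\tau,t}$. When $t$ increases by one, no term decreases and the sum increases by at most one.

Let $\mathcal D_j(v)$ be the set of words reached from $v$ in exactly $j$ steps. For $1\le j\le h$, it is the disjoint union of the sets $\mathcal D_{j-1}(v')$ over the successors $v'$ of $v$. Define

$$\Psi_t(v)=\sum_{j=0}^{h-1}2^{-j}\sum_{z\in\mathcal D_j(v)}\theta_{t+j,t}(z).$$

Summing over the successors of $v_t$,

$$\begin{aligned}\sum_{v'}\Psi_{t+1}(v')&=\sum_{j=1}^h2^{1-j}\sum_{z\in\mathcal D_j(v_t)}\theta_{t+j,t+1}(z)\\&\le2\Psi_t(v_t)+\sum_{j=1}^{h-1}2^{1-j}+2^{1-h}\cdot2S\\&\le2\Psi_t(v_t)+4.\end{aligned}$$

Here the terms with $j<h$ were bounded by the increment property, and the term $j=h$ by the dimension.

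Choose as $v_{t+1}$ a successor that minimizes $\Psi_{t+1}$. Since $\Psi_0=0$, induction gives $\Psi_t(v_t)\le1/2$ for all $t$. The claim follows from $\theta_{t,t}(v_t)\le\Psi_t(v_t)$. $\blacksquare$

### C. Overshoot and critical drift

**Theorem 2.** For every sufficiently large $\ell$ there is an instance with $\ell$ vertices, maximum norms, $B_i=I$, $\|A_i\|_\infty\le144$, and dimension $O(\log^5\ell)$, with the following property. There is a unit vector $x_\circ$ such that, for every controller and every $\rho>0$, with $x(0)=\rho x_\circ$ and $w=0$:

(i) some constant parameter gives $\max_t\|x(t)\|_\infty\ge\ell^{1/6}\rho$;

(ii) some parameter with drift $6/\log\ell$ gives $\|x(t)\|_\infty\ge2^t\rho$ for all $t$.

*Proof.* Take $S=\lceil(\log\ell)/6\rceil$. For large $\ell$ we have $N^632^S\le\ell$, so we may use the vertices (7), with repetitions. Fix a word $v_0$. Let $x_\circ$ have layer $0$ equal to $\chi_{v_0}$ and all other layers zero.

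We first construct a trajectory, and then a parameter that generates it. Write $t=bS+i$ with $0\le i<S$. Suppose $x(0),\dots,x(t)$ and matrices $R_\tau$, $\tau<t$, have been constructed. The controller then determines $u(t)$. Define

$$A^{(b-1)}=\sum_{\tau=(b-1)S}^{bS-1}R_\tau,\qquad A^{(-1)}=0,$$

$$y(t)=u(t)+\frac{S-i}{2S}A^{(b-1)}x(t)+\frac12\sum_{\tau=bS}^{t-1}R_\tau x(t).$$

Let $r_t=\mathrm{dist}(x^{[t]}(t),\mathcal Z_{t,t})$, which is positive by the induction below. Let $a_t$ be the normalized component of $x^{[t]}(t)$ orthogonal to $\mathcal Z_{t,t}$, with a sign to be chosen. Select $v_{t+1}$ by Lemma 3. Define $R_t$ by

$$(R_tx)^{[t+1]}=6\langle a_t,x^{[t]}\rangle\chi_{v_{t+1}},$$

with all other output layers zero, and set

$$x(t+1)=y(t)+\tfrac12R_tx(t).\tag{9}$$

The two signs of $a_t$ give $x^{[t+1]}(t+1)=y^{[t+1]}(t)\pm3r_t\chi_{v_{t+1}}$. The space $\mathcal Z_{t+1,t+1}$ does not depend on this sign. By the triangle inequality and Lemma 3, one of the signs gives

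$$r_{t+1}\ge3r_t/\sqrt2\ge2r_t.$$

Choose that sign. Since $r_0=\rho$, we obtain $\|x(t)\|_\infty\ge r_t\ge2^t\rho$ for all $t$.

Each $A^{(b)}$ has the form (8), so $A^{(b)}=A(\xi^{(b)})$ for some $\xi^{(b)}\in\Xi$. This includes $b=-1$. For $t=bS+i$, define

$$\bar\xi(t)=\frac{S-i}{2S}\xi^{(b-1)}+\frac12\xi^{(b)}+\frac{i}{2S}\xi^{(b+1)}.$$

The formula at $i=S$ agrees with that of the next block at $i=0$. Hence the drift is at most $1/S\le6/\log\ell$.

Since $a_\tau\perp\mathcal Z_{\tau,\tau}$, we have

$$R_\tau x(t)=0\qquad\text{whenever }t<\tau\le t+2S.\tag{10}$$

This covers every term of $A^{(b)}$ and $A^{(b+1)}$ with $\tau>t$. Thus (9) is exactly $x(t+1)=A(\bar\xi(t))x(t)+u(t)$. The controller is deterministic, so the closed loop with this parameter reproduces the constructed trajectory. This proves (ii).

For $t<S$, (10) also shows that (9) equals $x(t+1)=\frac12A^{(0)}x(t)+u(t)$. The constant parameter $(\xi^{(-1)}+\xi^{(0)})/2$ therefore gives $\|x(S)\|_\infty\ge2^S\rho\ge\ell^{1/6}\rho$. This proves (i). $\blacksquare$

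## V. Euclidean Constraints: Limits for Every Controller

The vertices (7) are not uniformly bounded in the Euclidean norm, so that norm needs a different construction. We use many small subsystems, called *sites*. The state grows in one site and then passes through a weak coupling to a site that the controller has barely excited. A small disturbance conceals that earlier excitation.

All norms in this section are Euclidean, and $B_i=I$. For an integer $k\ge2$, set

$$D=2^k,\quad T=kD,\quad G=2^T,\quad N=G^8,\quad q=2^{16k^2}.$$

Note that $N\le q^D$. The state has $N$ sites $x^{[v]}\in\mathbb R^{2k}$. The block $(v',v)$ of a matrix maps site $v$ to site $v'$.

### A. Polytope design

The next lemma shows that $D$ sites can be assigned arbitrary dynamics without spending $\log N$ bits of the vertex index on each of them. It uses the classical construction of independent random variables from linear forms [18].

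**Lemma 4.** There is a polytope with at most $q^{3D}$ vertices, each of norm at most $16$, such that more than half of the tuples $(v_0,\dots,v_D)$ of distinct sites have the following property. For all $\|M_j\|\le4$ and $\|E_j\|\le4/D$, $j\in\mathbb Z_{[0,D-1]}$, the polytope contains the matrix with blocks $M_j$ at $(v_j,v_j)$, blocks $E_j$ at $(v_{j+1},v_j)$, and zeros elsewhere.

*Proof.* Let $\mathbb F$ be the field with $q$ elements. Take a $1/2$-net of the unit ball of $2k\times2k$ matrices, as in Result 2. List its elements and their negatives, and pad the list with zeros. This defines matrices $\Phi(\zeta)$, $\zeta\in\mathbb F$. They have norm at most one, their sum is zero, and their convex hull contains the ball of radius $1/2$.

Give each site an independent uniform label $z_v\in\mathbb F^{2D+1}$. Call a tuple *admissible* if $z_{v_0},\dots,z_{v_{D-1}}$ are linearly independent and their span contains the label of no other site. A fixed tuple fails to be admissible with probability at most $Nq^{-D-1}\le1/q<1/2$. Hence we can fix labels for which more than half of the tuples are admissible.

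We use two types of vertices.

- For $\omega\in\mathbb F^{2D+1}$, take the block diagonal matrix with blocks $16\,\Phi(z_v\cdot\omega)$.
- For sites $v,v'$ and $\zeta\in\mathbb F$, take the matrix whose only nonzero block is $16\,\Phi(\zeta)$ at $(v',v)$.

Their number is at most $q^{2D+1}+N^2q\le q^{3D}$.

Fix an admissible tuple. Draw random $\zeta_j\in\mathbb F$ with $\mathbb E\,\Phi(\zeta_j)=M_j/8$. Then draw $\omega$ uniformly subject to $z_{v_j}\cdot\omega=\zeta_j$ for all $j<D$. For every other site, $z_v\cdot\omega$ is uniform on $\mathbb F$, so its block has mean zero. Giving total weight $1/2$ to this mixture produces exactly the blocks $M_j$.

For each $j$, give weight $1/(2D)$ to a mixture of vertices of the second type at $(v_{j+1},v_j)$ with $\mathbb E\,\Phi(\zeta)=DE_j/8$. This produces $E_j$. The weights sum to one. $\blacksquare$

### B. Gain in the presence of disturbances

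**Theorem 3.** For every sufficiently large $\ell$ there is an instance with $\ell$ vertices, Euclidean norms, $B_i=I$ and $\|A_i\|\le16$, on which every controller has gain at least

$$\ell^{1/(216\log\log\ell)},$$

even for constant parameters.

*Proof.* Use the polytope of Lemma 4 and fix a controller. Draw distinct sites $v_0,\dots,v_D$ uniformly. Let $x(0)$ be a fixed unit vector of $\mathbb R^{2k}$ placed at site $v_0$. Stage $j\in\mathbb Z_{[0,D-1]}$ consists of the times $jk\le t<(j+1)k$.

We construct matrices $R_t$ and a trajectory satisfying

$$x(t+1)=y(t)+R_tx(t),\qquad y(t)=u(t)+\sum_{\tau<t}R_\tau x(t).\tag{11}$$

At time $t$ of stage $j$, write $r_ta_t$ for the component of $x^{[v_j]}(t)$ orthogonal to the vectors $x^{[v_j]}(s)$, $jk\le s<t$. Here $\|a_t\|=1$, and $r_t>0$ by the induction below. The vectors $a_t$ of a stage are orthonormal.

If $t$ is not the last time of the stage, choose a unit vector $p_t\in\mathbb R^{2k}$ orthogonal to $a_{jk},\dots,a_t$ and to $p_{jk},\dots,p_{t-1}$. This is possible because there are fewer than $2k$ conditions. Choose its sign so that $p_t'y^{[v_j]}(t)\ge0$. Let $R_t$ have the single block $4p_ta_t'$ at $(v_j,v_j)$. Then

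$$r_{t+1}\ge p_t'x^{[v_j]}(t+1)\ge4r_t.$$

At the last time of the stage, choose a unit vector $p_t$ with $p_t'y^{[v_{j+1}]}(t)\ge0$. Let $R_t$ have the single block $(4/D)p_ta_t'$ at $(v_{j+1},v_j)$. Then

$$r_{t+1}=\|x^{[v_{j+1}]}(t+1)\|\ge4r_t/D.$$

Each stage multiplies $r$ by at least $4^k/D=2^k$. Hence $\|x(T)\|\ge G$.

Let $A=\sum_{\tau<T}R_\tau$. By orthonormality, its diagonal blocks have norm at most $4$, and its coupling blocks have norm $4/D$. The trajectory (11) satisfies $x(t+1)=Ax(t)+u(t)+w(t)$ with

$$w(t)=-\sum_{t<\tau<T}R_\tau x(t).$$

The terms with $\tau$ in the same stage as $t$ vanish, by the definition of $a_\tau$. Therefore

$$\|w(t)\|\le8\sum_{j<D:\ jk>t}\|x^{[v_j]}(t)\|.\tag{12}$$

For $t<jk$, the state $x(t)$ depends only on $v_0,\dots,v_{j-1}$, because $v_j$ first appears in $R_{jk-1}$. Given those sites, $v_j$ is uniform on at least $N/2$ sites. At most $64D^2G^2$ sites satisfy $\|x^{[v]}(t)\|>\|x(t)\|/(8DG)$. The probability that $v_j$ is such a site for some pair $(t,j)$ in (12) is thus at most

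$$TD\cdot128D^2G^2/N\le128/G^2<1/2.$$

Consequently, some tuple has the property in Lemma 4 and also satisfies $\|w(t)\|\le\|x(t)\|/G$ for all $t<T$. Fix this tuple. Then $A$ belongs to the polytope. Let $t^*\le T$ be the first time at which $\|x(t^*)\|\ge G$. We have $\|w(t)\|\le1$ for $t<t^*$, and $\|x(0)\|=1$. Hence the gain is at least $G$.

Finally, take the largest $k$ with $\log q^{3D}=48k^22^k\le\log\ell$, and repeat vertices if necessary. For large $\ell$ we have $2\le k\le\log\log\ell$, and maximality gives $\log\ell\le216k^22^k$. Therefore $\log G=k2^k\ge\log\ell/(216\log\log\ell)$. $\blacksquare$

## VI. Adaptive Control of Polytopic Systems: Complete Result

Let $\Gamma(\ell,\delta)$ be the supremum, over instances with $\ell$ vertices satisfying Assumption 1, of the infimum over controllers of the gain at drift $\delta$.

**Theorem 4.** Fix $L\ge144$ and $\lambda\in(0,1)$. There are $C,c>0$ such that, for all sufficiently large $\ell$,

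$$\ell^{1/6}\le\Gamma(\ell,\delta)\le\ell^C\qquad\text{if }0\le\delta\le c/\log\ell,$$

$$\Gamma(\ell,\delta)=\infty\qquad\text{if }\delta\ge6/\log\ell.$$

The upper bound is attained by the certainty-equivalent controller (2), (3). The same statements hold if only maximum norms are allowed. If only Euclidean norms are allowed, the first line holds with $\ell^{1/6}$ replaced by $\ell^{1/(216\log\log\ell)}$.

*Proof.* The upper bound is Theorem 1. By Remark 2, the instances of Theorems 2 and 3 satisfy Assumption 1. A constant parameter has drift $\delta$ for every $\delta\ge0$, so those theorems give the lower bounds. $\blacksquare$

Theorem 4 solves Problem 1 for $L\ge144$. Its meaning for constrained control is as follows.

**Corollary 1.** Let Assumption 1 hold, and let the state and input constraint sets contain the unit balls. For drift at most $c/\log\ell$, the controller (2), (3) satisfies the constraints whenever $\|x(0)\|$ and $\sup_t\|w(t)\|$ are at most $\ell^{-C}$.

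Conversely, consider the instance of Theorem 2 with constraint $\|x\|_\infty\le1$. No controller can guarantee this constraint from $\rho x_\circ$ if $\rho>\ell^{-1/6}$, even with constant parameters, unlimited inputs, and no disturbance.

*Proof.* The two claims follow from (4) and Theorem 2(i), respectively. $\blacksquare$

### A. Comments on excitation and convexity

Theorem 4 compares worst cases. It shows that excitation cannot improve the order of the logarithm of the worst-case gain, or the order of the critical drift. It does not say that excitation is useless for a particular plant.

Convex combinations are essential in Theorem 2(i). Suppose the plant were known to be one of the vertices. A small first input could place $x(1)$ outside the kernels of all nonzero differences $A_i-A_j$. Then $x(2)$ would identify the plant, and the overshoot would be bounded independently of $\ell$. The polynomial loss appears when the finite model set is replaced by its convex hull.

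Corollary 1 also limits every method that enlarges the feasible region by learning. In its example, if the parameter is known, inputs bounded by $144$ keep the whole unit box invariant. If the parameter is unknown, the largest safe box centered at the origin has radius at most $\ell^{-1/6}$, whatever invariant set, estimator or prediction horizon is used.

## VII. Conclusions and Future Work

For uniformly bounded and stabilizable polytopic systems under deterministic state feedback, the worst-case gain is polynomial in the number of vertices, and the critical drift has order $1/\log\ell$. Certainty equivalence attains both orders, and box constraints already force them.

Three questions remain open. In the Euclidean norm, our bounds on the logarithm of the gain differ by a factor $\log\log\ell$, and we have not proved a matching bound on the drift. Our constants are not optimized, and the dependence of the exponent on $L$ and $\lambda$ is not determined. Finally, the lower bounds choose the plant after fixing the controller, so they do not apply to randomized controllers that may violate constraints with small probability.
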